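# An Exchange Proof of the Structure of Optimal Robust Inventory Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Thiele (2006) showed that their robust inventory model is a deterministic problem with a modified demand, and described its optimal policy. We give a short, self-contained proof. For an uncapacitated single station, one exchange argument yields the optimality of $(s,S)$ policies at every time and stock level. The explicit thresholds then follow by minimizing convex functions of one variable. The proof needs no $K$-convexity, dual certificate, or recursion on value functions. We obtain the published threshold formulas when the modified demand is nonnegative. An example shows that they can fail otherwise, and we give formulas valid for every sign. The reduction to a deterministic problem and the formula for the optimal cost need no sign condition, and we prove them for tree networks as well.

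## 1. Introduction

Robust optimization allows a planner to protect an inventory system against uncertain demand without specifying a distribution. Bertsimas and Thiele (2006), henceforth BT, applied the budgets of uncertainty of Bertsimas and Sim (2004) to this problem. Their main single-station result (BT, Theorem 3.2) identifies the robust problem with a nominal problem for a modified demand. It also asserts that the optimal policy is $(s,S)$, and gives the thresholds and the optimal cost. Their Theorem 4.2 carries the identification over to tree networks. Later work has treated other robust formulations, including Bienstock and Özbay (2008), Solyalı et al. (2016), and Mamani et al. (2017).

The identification rests on a short algebraic identity, which we take from BT and verify below. The difficulty lies in solving the nominal problem, for which BT use three separate arguments. They import the $(s,S)$ structure from the stochastic theory of Scarf (1960), whose proof propagates $K$-convexity through a dynamic program. They certify the thresholds without fixed cost by a dual solution. They find the thresholds with fixed cost by a backward recursion over the ordering times.

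Our ingredients have precedents. Veinott (1966) derived $(s,S)$ policies from monotonicity properties of the cost-to-go in place of $K$-convexity, for unimodal one-period costs whose minimizers essentially rise over time. His is the closest argument to ours that we know, but the minimizers need not rise here. Splitting a deterministic plan at its ordering times goes back to Wagner and Whitin (1958) and, with backlogging, to Zangwill (1969). In cumulative quantities, the nominal problem is an isotonic optimization problem with fixed costs, a class for which Chen et al. (2025) develop algorithms. Formulas in terms of block quantiles are familiar from isotonic regression (Robertson et al. 1988).

The contributions of this paper are the following.

1. We prove the $(s,S)$ structure for the uncapacitated single station from one observation: if ordering is optimal at some level, then the cost-to-go is nonincreasing up to that level. This holds for demands of either sign.

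2. For nonnegative modified demand, we obtain the thresholds of BT directly. Without fixed cost, all periods can be optimized simultaneously. With fixed cost, each order is optimized separately.

3. Parts (b) and (c) of BT's Theorem 3.2 are printed without a sign condition, and we show that they are false in that generality. Nonnegativity would follow from a bound stated in a remark of BT, but that bound can fail. We give thresholds that cover the remaining cases.

**Structure of the Paper.** Section 2 states the model and the identity of BT. Section 3 solves the single-station problem, §4 treats tree networks, and §5 concludes.

## 2. The Robust Optimization Approach

### 2.1. The Model

A station starts with stock $x_0$ and orders $u_k\ge0$ in periods $k=0,\dots,T-1$. Delivery is immediate and shortages are backlogged. The ordering cost and the holding/shortage cost are

$$C(u)=cu+K1_{\{u>0\}},\qquad R(x)=\max(hx,-px),$$

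where $K\ge0$, $h\ge0$, and $p>c>0$. The *nominal problem with demand* $d$ is to minimize $\sum_k[C(u_k)+R(x_{k+1})]$ subject to $x_{k+1}=x_k+u_k-d_k$.

In the robust model, the demand in period $k$ has nominal value $\bar w_k$ and maximal deviation $\hat w_k\ge0$. The budget of uncertainty through period $k$ is $\Gamma_k\ge0$. Write

$$\bar x_{k+1}=x_0+\sum_{i=0}^k(u_i-\bar w_i),\qquad B_k=q_k\Gamma_k+\sum_{i=0}^k r_{ik}.$$

After its epigraph and binary variables are eliminated, formulation (14) of BT reads

$$\begin{aligned}
\text{minimize}\quad&\sum_{k=0}^{T-1}\Big[C(u_k)+\max\big(h(\bar x_{k+1}+B_k),\ p(-\bar x_{k+1}+B_k)\big)\Big]\\
\text{subject to}\quad&q_k+r_{ik}\ge\hat w_i\quad(i\le k),\qquad u,q,r\ge0.
\end{aligned}\tag{1}$$

The variables determining different $B_k$ are constrained separately, so all $B_k$ can take their least feasible values $a_k$ at once. The objective is nondecreasing in each $B_k$, and strictly increasing if $h>0$. Hence we may take $B_k=a_k$ at an optimum, and we must if $h>0$.

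### 2.2. The Identity of Bertsimas and Thiele

Let $\alpha=(p-h)/(p+h)$ and $\beta=2ph/(p+h)$. For all real $x$ and $B$,

$$\max\big(h(x+B),\ p(-x+B)\big)=R(x-\alpha B)+\beta B.\tag{2}$$

Indeed, $\beta-h\alpha=h$ and $\beta+p\alpha=p$, so the two sides are maxima of the same two expressions.

## 3. The Single-Station Case

### 3.1. The Nominal Problem

**Definition 3.1 ($(s,S)$ Policies).** A policy is $(s,S)$ if there are numbers $s_k\le S_k$ such that, at time $k$ with stock $x$, it orders $S_k-x$ when $x<s_k$ and nothing otherwise. It is $(S,S)$ if $s_k=S_k$ for all $k$. We call it optimal if it is optimal from every time and every stock.

Fix real demands $d_k$, of any sign, and put

$$D_k=d_0+\dots+d_k,\qquad U_k=x_0+u_0+\dots+u_k,$$

with $D_{-1}=0$ and $U_{-1}=x_0$. We call $U_k$ the *level* in period $k$. At time $k$, a level $y$ corresponds to the stock $y-D_{k-1}$. A plan is a nondecreasing sequence of levels, and its orders are its jumps. Apart from the constant $c(D_{T-1}-x_0)$, its cost is

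$$\sum_k f_k(U_k)+K\,\#\{k:U_k>U_{k-1}\},\qquad f_k(y)=R(y-D_k)+c(y-D_k)1_{\{k=T-1\}}.$$

Each $f_k$ is convex and nonnegative, and vanishes at $D_k$. Define $F_{k,m}=f_k+\dots+f_m$ and

$$G_k(y)=\min\Big\{\sum_{i\ge k}f_i(U_i)+K\,\#\{i>k:U_i>U_{i-1}\}\ :\ y=U_k\le\dots\le U_{T-1}\Big\}.$$

From level $z$ at time $k$, the remaining cost is $G_k(z)$ if we do not order, and $K+G_k(y)$ if we order up to $y>z$.

The costs of plans are lower semicontinuous. Their sublevel sets are bounded, since $f_k(y)\to\infty$ as $y\to-\infty$ and $f_{T-1}(y)\to\infty$ as $y\to\infty$. Thus optimal plans exist from every state, and $G_k$ has compact sublevel sets.

**Lemma 3.1 (Exchange).** *Suppose that placing an order is optimal at time $k$ from level $z$. Then $G_k$ and all $F_{k,m}$, $m\ge k$, are nonincreasing on $(-\infty,z]$.*

**Proof.** Take an optimal plan from $U_{k-1}=z$ that orders at time $k$. Let $t\ge k$ be any of its ordering times, and let $m\ge t$ satisfy $U_m=U_t$. Postpone the order from time $t$ to time $m+1$, or cancel it if $m=T-1$. The number of orders does not increase, and the only levels that change are those of periods $t,\dots,m$, which fall to $U_{t-1}$. Optimality therefore gives

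$$F_{t,m}(U_{t-1})\ge F_{t,m}(U_t).$$

Since $z\le U_{t-1}<U_t$, convexity makes $F_{t,m}$ nonincreasing on $(-\infty,z]$. Every $F_{k,m}$ is a sum of such functions, as we see by cutting its periods at the ordering times.

Now let $y<y'\le z$, and take a plan attaining $G_k(y)$. Raise its initial constant stretch to $y'$, absorbing each later stretch that it meets on the way. This creates no order, and each step increases the argument of some $F_{k,m}$ within $(-\infty,z]$. Hence $G_k(y')\le G_k(y)$. $\square$

**Lemma 3.2 (Optimal Nominal Policy).**

(a) *For every real demand sequence, an $(s,S)$ policy is optimal. If $K=0$, an $(S,S)$ policy is optimal.*

(b) *If $K=0$ and $d\ge0$, the $(S,S)$ policy with $S_k=d_k$ is optimal.*

(c) *Suppose that $K>0$ and $d\ge0$. Let $t_1<\dots<t_J$ be the ordering times of any optimal plan, and set*

$$t_{J+1}=T,\qquad L_j=t_{j+1}-t_j,\qquad I_j=\left\lfloor\frac{pL_j-c1_{\{j=J\}}}{h+p}\right\rfloor.$$

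*There is an optimal plan with these ordering times whose $j$th order raises the stock from $s^{(j)}$ to $S^{(j)}$, where*

$$S^{(j)}=\sum_{i=0}^{I_j}d_{t_j+i},\qquad s^{(1)}=x_0-\sum_{i=0}^{t_1-1}d_i,\qquad s^{(j)}=-\sum_{i=I_{j-1}+1}^{L_{j-1}-1}d_{t_{j-1}+i}\quad(j\ge2).\tag{3}$$

*Moreover, we may take $S_{t_j}=S^{(j)}$ in (a), and ordering up to $S^{(j)}$ is optimal at time $t_j$ from every stock $x\le s^{(j)}$.*

**Proof.** (a) Let $y^*$ be any minimizer of $G_k$. If $K>0$, let $y^\circ\le y^*$ be the least point with $G_k(y^\circ)\le K+G_k(y^*)$. If $K=0$, let $y^\circ=y^*$.

For $z<y^\circ$ we have $G_k(z)\ge K+G_k(y^*)$, so ordering up to $y^*$ is optimal. For $z\ge y^\circ$, if ordering is optimal, then Lemma 3.1 gives

$$G_k(z)\le G_k(y^\circ)\le K+\min G_k,$$

so not ordering is optimal too. Take $s_k=y^\circ-D_{k-1}$ and $S_k=y^*-D_{k-1}$.

(b) The sequence $D_i$ is nondecreasing. From level $z$ at time $k$, the stated policy therefore produces $U_i=\max(z,D_i)$ for $i\ge k$. This minimizes every $f_i$ over $[z,\infty)$.

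(c) Write $F_j=F_{t_j,t_{j+1}-1}$. The level held after the $j$th order can be moved slightly in either direction, so it minimizes the convex function $F_j$. Raise it, at no cost, to the largest minimizer $Q_j$ of $F_j$. This is possible: for $j<J$, reaching the next level would save $K$ and contradict optimality, while $F_J(y)\to\infty$ as $y\to\infty$. Doing so for each $j$ gives an optimal plan with the same ordering times and levels $x_0=Q_0<Q_1<\dots<Q_J$.

The right derivative of $F_j$ at $y$ is

$$(h+p)\,\#\{i:t_j\le i<t_{j+1},\ D_i\le y\}-pL_j+c1_{\{j=J\}}.\tag{4}$$

It is positive exactly when the count exceeds $I_j$. Thus $Q_j$ is the $(I_j+1)$st smallest of $D_{t_j},\dots,D_{t_{j+1}-1}$, which is $D_{t_j+I_j}$ because $d\ge0$. Subtracting $D_{t_j-1}$ from $Q_j$ and $Q_{j-1}$ gives (3).

Finally, at time $t_j$ it is optimal to order from $Q_{j-1}$ up to $Q_j$. By Lemma 3.1, every $z\le Q_{j-1}$ satisfies

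$$G_{t_j}(z)\ge G_{t_j}(Q_{j-1})\ge K+G_{t_j}(Q_j).$$

As $Q_j$ also minimizes $G_{t_j}$ above $Q_{j-1}$, it is a global minimizer. Both remaining claims follow. $\square$

### 3.2. The Robust Problem

Problem (1) has an optimal solution, because setting $B_k=a_k$ and applying (2) turns it into a nominal problem. Let $(q^*,r^*)$ belong to any optimal solution, and define

$$A_k=q_k^*\Gamma_k+\sum_{i=0}^kr_{ik}^*,\qquad A_{-1}=0,\qquad w_k'=\bar w_k+\frac{p-h}{p+h}(A_k-A_{k-1}).$$

As in BT, the robust problem is solved at time $0$ for the whole horizon. Thresholds refer to the modified stock, given by $x_0'=x_0$ and $x_{k+1}'=x_k'+u_k-w_k'$.

**Theorem 3.3 (Optimal Robust Policy).**

(a) *An order vector $u$ is optimal for the nominal problem with demand $w'$ if and only if $(u,q^*,r^*)$ is optimal for (1). In particular, an optimal robust policy is $(s,S)$, and it is $(S,S)$ if $K=0$.*

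(b) *If $K=0$ and $w'\ge0$, we may take $S_k=w_k'$ for all $k$.*

(c) *If $K>0$ and $w'\ge0$, the thresholds at the ordering times are given by (3) with $d=w'$, in the sense of Lemma 3.2(c).*

(d) *The optimal value of (1) exceeds that of the nominal problem with demand $w'$ by $\frac{2ph}{p+h}\sum_{k=0}^{T-1}A_k$.*

**Proof.** Fixing $(q,r)=(q^*,r^*)$ leaves the optimal value of (1) unchanged and imposes no restriction on $u$. By telescoping, $x_{k+1}'=\bar x_{k+1}-\alpha A_k$. By (2), the objective of (1) is then

$$\sum_k\big[C(u_k)+R(x_{k+1}')\big]+\beta\sum_kA_k.$$

This proves the equivalence in (a) and part (d). The rest is Lemma 3.2 with $d=w'$. $\square$

**Remarks.** 1. If $h>0$, every optimal solution has $A_k=a_k$. The robust and nominal problems then have exactly the same optimal order vectors.

2. The number $s^{(j)}$ is the stock at which the $j$th order is placed, which is also how BT compute it. It need not equal the reorder point $s_{t_j}$ of Definition 3.1. For example, $s^{(1)}$ depends on $x_0$. The reorder points valid for all stocks are those constructed in Lemma 3.2(a).

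3. Suppose, as BT do, that $\hat w_k\le\bar w_k$ and $0\le\Gamma_k-\Gamma_{k-1}\le1$, with $\Gamma_{-1}=0$. Take $A_k=a_k$. Then $w'\ge0$ whenever $p\ge h$ or $\hat w_k$ is nondecreasing in $k$, which includes i.i.d. demand. To see this, note that linear programming duality gives

$$a_k=\max\Big\{\sum_{i\le k}\hat w_iz_i:\ 0\le z_i\le1,\ \sum_{i\le k}z_i\le\Gamma_k\Big\}.$$

A maximizer for $k-1$ remains feasible for $k$. A maximizer for $k$ becomes feasible for $k-1$ after we remove total mass at most $1$, starting with $z_k$. Hence $0\le a_k-a_{k-1}\le\max_{i\le k}\hat w_i$, and the claim follows from $|\alpha|\le1$.

4. The equivalence in (a) and part (d) survive the addition of capacities, provided an optimal solution exists. Constraints on $u$ carry over unchanged. A storage constraint $\bar x_{k+1}+B_k\le H$ becomes $x'_{k+1}\le H-\frac{2p}{p+h}A_k$. This recovers Theorems 3.3 and 3.5 of BT.

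### 3.3. Negative Modified Demand

Remark 2 after BT's Theorem 3.2 asserts that $A_k-A_{k-1}\le\hat w_k$, which would make $w'\ge0$ automatic. However, an increase in the budget can be spent on an earlier period with a larger deviation.

**Example 3.1.** Let $T=2$, $x_0=0$, $c=1$, $p=2$, $h=6$, $\bar w=\hat w=(8,1)$, and $\Gamma=(0,1)$. Then $A=(0,8)$ and $w'=(8,-3)$.

For $K=0$, the thresholds $S_k=w_k'$ give $u=(8,0)$, with nominal cost $26$. The plan $u=(5,0)$ costs $11$. It is optimal, because every plan costs

$$5+f_0(U_0)+f_1(U_1)\ge5+2(8-U_0)+2(U_1-5)\ge11.$$

For $K=1$, the plan $(5,0)$ costs $12$. A plan with two orders costs at least $13$, and a plan with no order at time $0$ costs at least $16$. Hence $J=1$, $t_1=0$, and $I_1=0$. Formula (3) gives $S^{(1)}=8$, at cost $27$.

All robust costs are $24$ higher than these nominal costs. Thus neither (b) nor (c) of Theorem 3.3 holds without a sign condition.

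The repair is to sort the cumulative demands. Let $D_k=w_0'+\dots+w_k'$. For $k\le m$, let $Q_{k,m}$ be the $(I+1)$st smallest of $D_k,\dots,D_m$, where

$$I=\left\lfloor\frac{p(m-k+1)-c1_{\{m=T-1\}}}{h+p}\right\rfloor.$$

Set $Q_{k,m}=+\infty$ if $I>m-k$. By the computation in (4), $Q_{k,m}$ is the supremum of the minimizers of $F_{k,m}$.

**Theorem 3.4 (Thresholds for Arbitrary Modified Demand).**

(a) *If $K=0$, the $(S,S)$ policy with $S_k=\min_{m\ge k}Q_{k,m}-D_{k-1}$ is optimal.*

(b) *If $K>0$, Theorem 3.3(c) holds for every $w'$ when (3) is replaced by*

$$S^{(j)}=Q_j-D_{t_j-1},\qquad s^{(j)}=Q_{j-1}-D_{t_j-1},$$

*where $Q_0=x_0$ and $Q_j=Q_{t_j,t_{j+1}-1}$.*

**Proof.** (a) In the proof of Lemma 3.2(a), choose $y^*$ to be the largest minimizer of $G_k$. Ordering is optimal from every $z<y^*$, so Lemma 3.1 gives $y^*\le Q_{k,m}$ for all $m$. Now let $k,\dots,m$ be the initial constant stretch of a plan attaining $G_k(y^*)$. Raising this stretch slightly must increase the cost, by the choice of $y^*$. Hence $y^*\ge Q_{k,m}$ for this $m$.

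(b) The proof of Lemma 3.2(c) used $d\ge0$ only to identify $Q_j$ with $D_{t_j+I_j}$. $\square$

## 4. The Network Case

Consider a tree in which each installation has one supplier. Let $N(i)$ be the installations supplied by $i$. Echelon $i$ consists of $i$ and its descendants, and $O(i)$ is its set of sinks. The echelon orders $u_i(t)$ and has cost functions $C_i$ and $R_i$ as in §2.1. Each sink $s$ has demand data $\bar W_s(t)$, $\hat W_s(t)$, and $\Gamma_s(t)$. Put

$$\bar X_i(t+1)=X_i(0)+\sum_{\tau\le t}\Big(u_i(\tau)-\sum_{s\in O(i)}\bar W_s(\tau)\Big),\qquad B_i(t)=\sum_{s\in O(i)}\Big(q_s(t)\Gamma_s(t)+\sum_{\tau\le t}r_s(\tau,t)\Big).$$

Formulation (32) of BT minimizes

$$\sum_{i,t}\Big[C_i(u_i(t))+\max\big(h_i(\bar X_i(t+1)+B_i(t)),\ p_i(-\bar X_i(t+1)+B_i(t))\big)\Big].\tag{5}$$

The constraints are $u,q,r\ge0$, $q_s(t)+r_s(\tau,t)\ge\hat W_s(\tau)$ for $\tau\le t$, and, at every installation $i$ that is not a sink,

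$$\sum_{j\in N(i)}u_j(t)\le\bar X_i(t)-\sum_{j\in N(i)}\bar X_j(t).\tag{6}$$

The sets $O(j)$, $j\in N(i)$, partition $O(i)$. Demand therefore cancels from the right side of (6), which is the physical stock at installation $i$. Thus (6) and $u\ge0$ define a set $\mathcal U$ of order vectors that does not depend on demand.

Let $(q^*,r^*)$ belong to an optimal solution, and define

$$A_s(t)=q_s^*(t)\Gamma_s(t)+\sum_{\tau\le t}r_s^*(\tau,t),\qquad W_{s,i}'(t)=\bar W_s(t)+\frac{p_i-h_i}{p_i+h_i}\big(A_s(t)-A_s(t-1)\big),$$

with $A_s(-1)=0$. The *modified nominal problem* minimizes $\sum_{i,t}[C_i(u_i(t))+R_i(X_i'(t+1))]$ over $u\in\mathcal U$. Here $X_i'$ starts at $X_i(0)$ and evolves under the demand $\sum_{s\in O(i)}W_{s,i}'(t)$.

**Theorem 4.1 (Optimal Robust Policy in a Tree).**

(a) *An order vector $u$ is optimal for the modified nominal problem if and only if $(u,q^*,r^*)$ is optimal for the robust problem.*

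(b) *The robust optimal value exceeds the modified nominal optimal value by*

$$\sum_i\frac{2p_ih_i}{p_i+h_i}\sum_{t=0}^{T-1}\sum_{s\in O(i)}A_s(t).$$

**Proof.** Fix $(q,r)=(q^*,r^*)$, so that $B_i(t)=\sum_{s\in O(i)}A_s(t)$. Telescoping gives

$$X_i'(t+1)=\bar X_i(t+1)-\frac{p_i-h_i}{p_i+h_i}B_i(t).$$

Apply (2) to each term of (5). The two objectives differ by the constant in (b), and both are minimized over $\mathcal U$. $\square$

**Remark.** This is Theorem 4.2 of BT, with the feasible set made explicit. Different echelons may assign different modified demands to one sink, so (6) must remain a constraint on physical stock. The proof needs no decomposition into single-station problems, and we make no base-stock claim for individual echelons.

## 5. Conclusions

Once the identity of Bertsimas and Thiele has removed the uncertainty, the uncapacitated single-station policy follows from two changes to a plan: postponing an order and raising an initial stretch. These give the $(s,S)$ structure for every modified demand. The published thresholds hold when that demand is nonnegative, and order statistics of the cumulative demand supply the thresholds in general. For tree networks, the identity alone gives the equivalence and the optimal cost.
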